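# Sharp Recovery Conditions for Robust Principal Component Analysis in Generalized Multi-View Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust principal component analysis splits a data matrix into a low-rank part and a part that collects gross errors. In generalized multi-view models, the errors affect groups of at most $\eta$ measurements. Nussbaum and Giesen [2021] proved that a convex program finds both parts if the incoherence of the first, multiplied by the maximum group degree of the second, is below $\eta^{-3/4}/12$. We show that the relevant quantity is the *squared* incoherence multiplied by the maximum group degree. For every $\eta\ge 10^4$, the worst-case recovery threshold for this quantity is exactly $1/(2\eta+2\sqrt\eta)$. Near this threshold, we also determine both endpoints of the range of regularization parameters that always succeed. For every smaller $\eta$, we locate the threshold to within 14%. For entrywise corruption, this raises the constant $1/8$ that follows from earlier work to $0.19$, and it shows that the constant cannot exceed $(\sqrt2-1)/2<0.208$.

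## 1 INTRODUCTION

Principal component analysis (PCA) fits a low-dimensional subspace to the columns of a data matrix $X\in\mathbb R^{m\times n}$. Because it minimizes squared errors, a few very large errors can move the subspace arbitrarily. Robust PCA therefore gives the errors a matrix of their own and writes $X=L+S$, with $L$ of low rank and $S$ sparse. The standard estimator is the convex problem

$$\min_{L,S\in\mathbb R^{m\times n}}\ \|L\|_*+\gamma\|S\|_{1,2}\quad\text{subject to}\quad X=L+S. \tag{1}$$

Here $\gamma>0$, $\|\cdot\|_*$ is the nuclear norm, and $\|S\|_{1,2}$ sums the Euclidean norms of prescribed groups of entries.

The groups describe how errors arise. Chandrasekaran et al. [2011] and Candès et al. [2011] treated groups that are single entries, and Xu et al. [2010] treated groups that are whole columns. Nussbaum and Giesen [2021] introduced a model that contains both cases. The rows are divided into $d$ views of sizes $m_1,\dots,m_d$, and a group consists of the measurements of one view in one column. With $\eta=\max_i m_i$, they showed that Problem (1) recovers a decomposition $(L^\star,S^\star)$ for suitable $\gamma$ if

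$$\operatorname{coh}(L^\star)\operatorname{gdeg}_{\max}(S^\star)<\tfrac1{12}\,\eta^{-3/4}. \tag{2}$$

The incoherence $\operatorname{coh}$ and the maximum group degree $\operatorname{gdeg}_{\max}$ are recalled in Section 2.

For single entries, Hsu et al. [2011] and Chen et al. [2013] found that it suffices to bound the smaller product $\operatorname{coh}(L^\star)^2\operatorname{gdeg}_{\max}(S^\star)$. Netrapalli et al. [2014] reached the same order with a non-convex method. The best constant that we know of comes from Hsu et al. [2011]. Expressing their conditions through the incoherence and optimizing their free parameters gives $1/8$. Their theorem does not cover Problem (1) for $\eta>1$. It does cover the entrywise program that ignores the groups, for which it gives the constant $1/(2(\sqrt\eta+1)^2)$.

In this work, we ask for the exact point at which Problem (1) stops being reliable. For $\eta\ge10^4$, we prove recovery under the condition

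$$\operatorname{coh}(L^\star)^2\operatorname{gdeg}_{\max}(S^\star)<\frac1{2(\eta+\sqrt\eta)}.$$

We also prove that any larger right-hand side admits decompositions for which every $\gamma$ fails. For $\eta<10^4$, our upper and lower bounds are close but do not meet. As an illustration, let $\operatorname{coh}(L^\star)^2=r/n$ and fix $\eta$. Then (2) tolerates of the order of $\sqrt{n/r}$ corrupted groups per view and column, whereas the new condition tolerates of the order of $n/r$.

The deterministic analyses above obtain a dual certificate from a linear system that involves two tangent spaces. We instead prove a single inequality between norms. For general $\eta$, it comes from a norm-preserving matrix completion in the spirit of Parrott [1978] and Davis et al. [1982]. The exact constant needs a second, nonlinear argument, which rests on the operator monotonicity of the square root.

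## 2 EXACT RECOVERY

Throughout, $X=L^\star+S^\star$ with non-zero components. We say that $\gamma$ *recovers* the decomposition if $(L^\star,S^\star)$ is the unique solution to Problem (1).

**Notation and tangent spaces.** For a matrix $A$ with $m$ rows, $A_i$ is the block of rows of view $i$, $A_{ij}\in\mathbb R^{m_i}$ is the $j$-th column of this block, and $A_{\cdot j}$ is the $j$-th column of $A$. We write $\|\cdot\|$ for the Euclidean and spectral norms. Thus $\|A\|_{1,2}=\sum_{i,j}\|A_{ij}\|$ and $\|A\|_{\infty,2}=\max_{i,j}\|A_{ij}\|$. Vectors in $\mathbb R^m$ are treated as matrices with one column.

Let $r$ be the rank of $L^\star$, and let $U\in\mathbb R^{m\times r}$ and $V\in\mathbb R^{n\times r}$ hold its singular vectors. The rows of $V$ are $v_1^\top,\dots,v_n^\top$. Put $P=UU^\top$, $Q=VV^\top$, $P^\perp=I-P$, and $Q^\perp=I-Q$. The tangent space to the low-rank variety at $L^\star$ is $\mathcal T=\{A:P^\perp AQ^\perp=0\}$.

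The group support of $S^\star$ is $\Omega=\{(i,j):S^\star_{ij}\ne0\}$. The matrix $A_\Omega$ keeps the groups of $A$ in $\Omega$ and is zero elsewhere. The tangent space to the group-sparse variety at $S^\star$ is $\mathcal Q=\{A:A=A_\Omega\}$.

**The recovery threshold.** The incoherence $\operatorname{coh}(L^\star)$ is the largest Euclidean norm of a row of $U$ or $V$. The maximum group degree $\operatorname{gdeg}_{\max}(S^\star)$ is the largest number of elements of $\Omega$ that share a view or share a column. Define

$$K_0(\eta)=\sqrt{(1+1/\tau)(\eta+\tau)(1+\tau\eta)}\quad\text{with}\quad\tau=\min\{\eta^{-1/2},\,2/5\},$$

and

$$K(\eta)=\begin{cases}\eta+\sqrt\eta&\text{if }\eta\ge10^4,\\ K_0(\eta)&\text{otherwise.}\end{cases}$$

For $\eta\ge7$, the first formula simplifies to $K_0(\eta)=(\eta+\sqrt\eta)\sqrt{1+\eta^{-3/2}}$.

**Theorem 1.** *Write $t=\operatorname{coh}(L^\star)^2\operatorname{gdeg}_{\max}(S^\star)$.*

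*(i) If $t<1/(2K(\eta))$, then $\gamma=1/(2\operatorname{gdeg}_{\max}(S^\star))$ recovers $(L^\star,S^\star)$.*

*(ii) For every $\eta\ge1$ and $c>1/(2(\eta+\sqrt\eta))$, there is a decomposition with views of size $\eta$ and $t<c$ that does not solve Problem (1) for any $\gamma>0$. For $\eta=1$, this already holds for every $c>(\sqrt2-1)/2$.*

*In particular, the threshold in (i) is optimal for every $\eta\ge10^4$.*

Condition (2) implies $t<1/(144\eta)$, and $K(\eta)\le3\eta$. Hence Theorem 1 covers every decomposition that satisfies (2). The table below lists some thresholds for $t$. The ratio between the last two columns is largest at $\eta=2$, where it is below $1.14$.

| $\eta$ | Hsu et al. [2011], groups ignored | Theorem 1(i) | Theorem 1(ii) |
|---|---|---|---|
| 1 | 0.1250 | 0.1909 | 0.2072 |
| 2 | 0.0858 | 0.1285 | 0.1465 |
| 3 | 0.0670 | 0.0977 | 0.1057 |
| 6 | 0.0420 | 0.0572 | 0.0592 |
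| 100 | 0.004132 | 0.004543 | 0.004546 |

**Finer parameters.** A stronger statement keeps views and columns apart, as Hsu et al. [2011] do for rows and columns. It also measures each view in the spectral norm, as is customary in block-sparse recovery [Eldar et al., 2010]. For positive reals $a,b,k,\ell$, we say that $(L^\star,S^\star)$ has *type* $(a,b,k,\ell)$ if

- $\|U_i\|^2\le a$ for all $i$, and $\|v_j\|^2\le b$ for all $j$;
- every column contains at most $k$ groups of $\Omega$, and every view contains at most $\ell$.

We always abbreviate

$$x=ka,\qquad y=\ell b,\qquad \rho=\sqrt{y/x}.$$

The next lemma relates types to the parameters of Nussbaum and Giesen [2021]. These include the compatibility constants

$$\mu=\max\{\|A\|:A\in\mathcal Q,\ \|A\|_{\infty,2}=1\},\qquad \xi=\max\{\|A\|_{\infty,2}:A\in\mathcal T,\ \|A\|=1\}.$$

**Lemma 1.** *The decomposition has the type given by $a=\eta\operatorname{coh}(L^\star)^2$, $b=\operatorname{coh}(L^\star)^2$, and $k=\ell=\operatorname{gdeg}_{\max}(S^\star)$. It also has type $(\xi^2,\xi^2,\mu^2,\mu^2)$.*

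*Proof.* The first claim follows from $\|U_i\|\le\|U_i\|_F$. For a unit vector $z$, the matrices $Uze_1^\top$ and $e_1(Vz)^\top$ lie in $\mathcal T$ and have norm one. This gives $\|U_i\|\le\xi$ and $\|v_j\|\le\xi$. Finally, take a view or column of maximum degree and put a one into the first coordinate of each of its corrupted groups. The resulting matrix shows that $\mu^2\ge\operatorname{gdeg}_{\max}(S^\star)$. □

We call a number $\theta$ *admissible* for a type if one of the following holds:

**(a)** $\theta=\sqrt{(1+1/\tau)(x+\tau y)(y+\tau x)}$ for some $\tau\in(0,2/5]$;

**(b)** $\theta=x+\sqrt{xy}$ and $45\rho\le x\le1/2$.

**Theorem 2.** *Let $(L^\star,S^\star)$ have type $(a,b,k,\ell)$, and let $\theta<1/2$ be admissible. Set*

$$\gamma_{\min}=\frac{\sqrt{ab}}{1-2\theta+2\sqrt{xy}},\qquad \gamma_{\max}=\frac{1-\theta}{\sqrt{k\ell}}.$$

*Then $\gamma_{\min}<1/(2\sqrt{k\ell})<\gamma_{\max}$, and every $\gamma\in(\gamma_{\min},\gamma_{\max})$ recovers $(L^\star,S^\star)$.*

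In case (b), the range reads

$$\frac{\sqrt{ab}}{1-2x}<\gamma<\frac{1-x-\sqrt{xy}}{\sqrt{k\ell}}, \tag{3}$$

and Section 3 shows that neither endpoint can be improved. The second theorem of Nussbaum and Giesen [2021] assumes $\mu\xi<1/6$. By Lemma 1, this yields a type with $x,y<1/36$, for which (a) gives $\theta<0.08$. So Theorem 2 covers that hypothesis as well.

*Proof of Theorem 1(i).* Use the first type in Lemma 1, so that $x=\eta t$, $y=t$, and $\rho=\eta^{-1/2}$. By (a), $K_0(\eta)t$ is admissible, which settles $\eta<10^4$. Now let $\eta\ge10^4$, so that $\rho\le0.01$. If $x<0.45$, then

$$K_0(\eta)t=x(1+\rho)\sqrt{1+\rho^3}<1/2.$$

Otherwise $45\rho\le x<1/2$, and $(\eta+\sqrt\eta)t<1/2$ is admissible by (b). Theorem 2 applies in both cases. □

**A norm inequality.** Define

$$\Lambda(\Delta)=\|P^\perp\Delta Q^\perp\|_*-\langle UV^\top,\Delta\rangle.$$

The subgradients of the nuclear norm at $L^\star$ are the matrices $UV^\top+W$ with $W=P^\perp WQ^\perp$ and $\|W\|\le1$ [Watson, 1992]. Therefore $\Lambda(\Delta)$ is the right derivative of $\varepsilon\mapsto\|L^\star-\varepsilon\Delta\|_*$ at zero, and $\|L^\star-\Delta\|_*\ge\|L^\star\|_*+\Lambda(\Delta)$.

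The following lemma is the core of the paper. It says that a perturbation can concentrate on $\Omega$ only at the price of increasing the nuclear norm.

**Lemma 2.** *If $(L^\star,S^\star)$ has type $(a,b,k,\ell)$ and $\theta$ is admissible, then every $\Delta\in\mathbb R^{m\times n}$ satisfies*

$$\sqrt{k\ell}\,\Lambda(\Delta)\ge\|\Delta_\Omega\|_{1,2}-\theta\|\Delta\|_{1,2}. \tag{4}$$

The proof is in the supplementary material below.

*Proof of Theorem 2.* The two inequalities for $1/(2\sqrt{k\ell})$ follow from $\theta<1/2$. Put $\lambda=\gamma\sqrt{k\ell}$ and let $\Delta\ne0$. The objective at $(L^\star-\Delta,S^\star+\Delta)$ minus the objective at $(L^\star,S^\star)$, multiplied by $\sqrt{k\ell}$, is at least

$$\sqrt{k\ell}\,\Lambda(\Delta)+\lambda\big(\|\Delta\|_{1,2}-2\|\Delta_\Omega\|_{1,2}\big). \tag{5}$$

Suppose that $\lambda\ge1/2$. By (4) and $\|\Delta_\Omega\|_{1,2}\le\|\Delta\|_{1,2}$, the expression (5) is at least $(1-\theta-\lambda)\|\Delta\|_{1,2}$. This is positive for $\gamma<\gamma_{\max}$.

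Suppose that $\lambda<1/2$. Since $\|U_iv_j\|\le\sqrt{ab}$, we also have $\sqrt{k\ell}\,\Lambda(\Delta)\ge-\sqrt{xy}\,\|\Delta\|_{1,2}$. Average this bound and (4) with weights $1-2\lambda$ and $2\lambda$. Then (5) is at least

$$\big(\lambda(1-2\theta+2\sqrt{xy})-\sqrt{xy}\big)\|\Delta\|_{1,2},$$

which is positive for $\gamma>\gamma_{\min}$. □

**Random decompositions.** Let all views have the same fixed size $\eta$, so that $m=\eta d$. Let $L^\star=G_1G_2^\top$, where $G_1\in\mathbb R^{m\times r}$ and $G_2\in\mathbb R^{n\times r}$ have independent standard Gaussian entries. Select each group independently with probability $p$. On the selected groups, $S^\star$ may take any values, even values that depend on the selection and on $L^\star$. Elsewhere it is zero.

**Corollary 1.** *Fix $0<c<\eta/(2K_0(\eta))$ and let $p=c/r$. Suppose that $d,n\to\infty$ with $\log(dn)=o(r)$ and $r\log(dn)=o(\min\{d,n\})$. Then $\gamma=1/(2p\sqrt{dn})$ recovers $(L^\star,S^\star)$ with probability tending to one.*

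*Proof.* For $N\ge N'$, all singular values of a standard Gaussian $N\times N'$ matrix lie within $\sqrt{N'}+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [Davidson and Szarek, 2001]. Apply this with $u=2\sqrt{\log(dn)}$ to $G_1$, $G_2$, the transposed blocks of $G_1$, and the transposed rows of $G_2$. We have $\|U_i\|\le\|(G_1)_i\|/\sigma_{\min}(G_1)$, and similarly for $v_j$. The degrees are controlled by Chernoff's bound, because $\log(dn)=o(p\min\{d,n\})$.

For fixed $\varepsilon>0$, a union bound now gives the type $(1+\varepsilon)\cdot(r/m,\,r/n,\,pd,\,pn)$ with probability tending to one. Formula (a) is symmetric in $x$ and $y$, so $\theta=(1+\varepsilon)^2cK_0(\eta)/\eta$ is admissible. For small $\varepsilon$, we have $1/2<\gamma\sqrt{k\ell}=(1+\varepsilon)/2<1-\theta$, and Theorem 2 applies. □

The bound on $c$ tends to $1/2$ as $\eta$ grows. For comparison, $\operatorname{coh}(L^\star)^2\ge r/n$ always holds, so Condition (2) is limited to $p=O((rn)^{-1/2})$.

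## 3 WORST-CASE EXAMPLES

In this section, we construct decompositions that prove Theorem 1(ii) and the optimality of (3). Each construction specifies $L^\star$, a matrix $\Delta$, and a set $\Omega$ of non-zero groups of $\Delta$, and then sets $S^\star=-\Delta_\Omega$. Along $(L^\star-\varepsilon\Delta,S^\star+\varepsilon\Delta)$, the right derivative of the objective at zero is

$$\Lambda(\Delta)+\gamma\big(\|\Delta\|_{1,2}-2\|\Delta_\Omega\|_{1,2}\big). \tag{6}$$

If (6) is negative, then the decomposition does not solve Problem (1).

We combine one example that fails for small $\gamma$ with one that fails for large $\gamma$ by taking their block-diagonal sum. The sum inherits any common type of the two. It fails whenever one of them does, because the objective is additive over diagonal blocks.

We use two families of matrices with orthonormal columns. The first is $R_{N,s}=I_N\otimes\mathbf 1_s/\sqrt s$, where $\mathbf 1_s$ is the all-ones vector. The second consists of matrices $\Phi_{N,k}\in\mathbb R^{N\times k}$ whose rows all have squared norm $k/N$. These exist for all $k\le N$, since by the Schur–Horn theorem there is an orthogonal projection of rank $k$ with constant diagonal [Horn, 1954].

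### 3.1 GROUPS OF ARBITRARY SIZE

**Theorem 3.** *Let $\eta,k,\ell,N,N'$ be positive integers. Put $a=1/N$ and $b=1/N'$, and assume that $y\le x\le1$. There is a decomposition of type $(a,b,k,\ell)$ with views of size $\eta$ and $\operatorname{coh}(L^\star)^2=\max\{a/\eta,b\}$ that does not solve Problem (1) if*

$$\gamma(1-2x)<\sqrt{ab}\qquad\text{or}\qquad\gamma\sqrt{k\ell}>1-x-\sqrt{xy}.$$

*Proof.* For the first block, take $L^\star=\mathbf 1_{\eta N}\mathbf 1_{N'}^\top/\sqrt{\eta NN'}$. Let $\Delta$ agree with $L^\star$ in the first column and vanish elsewhere, and let $\Omega$ consist of $k$ groups of that column. Then $\Delta\in\mathcal T$, and (6) equals

$$-\frac1{N'}+\gamma\,\frac{N-2k}{\sqrt{NN'}}=\sqrt{N/N'}\,\big(\gamma(1-2x)-\sqrt{ab}\big).$$

For the second block, take $L^\star=UV^\top$ with

$$U=R_{N,k\eta}\Phi_{N,k},\qquad V=\begin{pmatrix}\rho\,R_{N,\ell}\Phi_{N,k}\\ \sqrt{1-\rho^2}\,R_{k,N'}\end{pmatrix},\qquad \Delta=\begin{pmatrix}R_{N,k\eta}R_{N,\ell}^\top&0\end{pmatrix}.$$

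The rows of $U$ have squared norm $a/\eta$. The rows of $V$ have squared norm $\rho^2x/\ell=b$ or $(1-\rho^2)b$. Let $\Omega$ be the whole group support of $\Delta$. It consists of $N$ diagonal blocks of $k\times\ell$ groups, and each group has norm $1/\sqrt{k\ell}$.

We have $\langle UV^\top,\Delta\rangle=\rho k$ and $\|P^\perp\Delta Q^\perp\|_*\le\|P^\perp\Delta\|_*=N-k$. So (6) is at most

$$N-k-\rho k-\gamma N\sqrt{k\ell}=N\big(1-x-\sqrt{xy}-\gamma\sqrt{k\ell}\big).\qquad\square$$

If $x+\sqrt{xy}>1/2$, then the first failure condition holds for all $\gamma\le1/(2\sqrt{k\ell})$, and the second holds for all larger $\gamma$. Now take $\ell=k$ and $N'=\eta N$. Then $t=k/(\eta N)$ and $x+\sqrt{xy}=(\eta+\sqrt\eta)t$. Since $k/N$ can be any rational number in $(0,1]$, the first claim of Theorem 1(ii) follows.

### 3.2 SINGLE ENTRIES

Let $\eta=1$. Choose a rational $p\in(1/2,1)$ and put $q=1-p$. Choose integers $k,N$ such that $pN$ is an integer and $t=k/N$ satisfies

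$$\frac{p^2+q^2}{4p}<t\le q.$$

As $p\to1/\sqrt2$, the left side tends to $(\sqrt2-1)/2$ and the right side to a larger number. It therefore suffices to give, for such $t$, two blocks with squared incoherence $1/N$ and degree $k$ that together fail for all $\gamma$.

For the first block, take $L^\star=\mathbf 1_N\mathbf 1_N^\top/N$ and $\Delta_{ij}=(\epsilon_i+\epsilon_j)/(2N)$, where $\epsilon_i=1$ for $i\le pN$ and $\epsilon_i=-1$ otherwise. Then $\Delta\in\mathcal T$, and its support consists of two diagonal squares. Let $\Omega$ be a circulant pattern with $k$ entries per row and column in each square. Now (6) equals

$$-(p-q)+\gamma\big(N(p^2+q^2)-2k\big).$$

This is negative at $\gamma=0$. At $\gamma=1/(2k)$, it equals $(p^2+q^2)/(2t)-2p<0$. Hence it is negative for all $\gamma\le1/(2k)$.

For the second block, put

$$F=\begin{pmatrix}\sqrt p\,\Phi_{pN,k}\\ \sqrt q\,\Phi_{qN,k}\end{pmatrix},\qquad F'=\begin{pmatrix}\sqrt q\,\Phi_{pN,k}\\ -\sqrt p\,\Phi_{qN,k}\end{pmatrix},\qquad D=\begin{pmatrix}pI_{pN}&0\\0&-qI_{qN}\end{pmatrix}.$$

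Take $U=V=R_{N,k}F$, $L^\star=UU^\top$, and $\Delta=R_{N,k}DR_{N,k}^\top$, and let $\Omega$ be the support of $\Delta$.

The columns of $F$ and $F'$ are orthonormal and span an invariant subspace of $D$. Moreover, $F^\top DF=(p-q)I$ and $F'^\top DF'=0$. On the orthogonal complement, $D$ has the eigenvalues $p$ and $-q$ with multiplicities $pN-k$ and $qN-k$. Consequently, $\Lambda(\Delta)=N(p^2+q^2)-2pk$, and (6) equals

$$N\big((p^2+q^2)(1-\gamma k)-2pt\big).$$

This is negative for $\gamma\ge1/(2k)$, which completes the proof of Theorem 1. □

## 4 CONCLUSION

For groups of size $\eta\ge10^4$, we determined exactly how large the product of squared incoherence and group degree may be before convex robust PCA can fail. Below the threshold, the choice $\gamma=1/(2\operatorname{gdeg}_{\max}(S^\star))$ always succeeds. For smaller groups, including single entries, we improved the known conditions and left a gap of less than 14%. We did not optimize the number $10^4$. Some restriction on $\eta$ is necessary, since Section 3.2 shows that the formula $1/(2\eta+2\sqrt\eta)$ is false for $\eta=1$. The exact thresholds for small groups remain open.

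# SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 2

### A.1 PRELIMINARIES

Fix any $H\in\mathcal Q$ with $\|H\|_{\infty,2}\le1/\sqrt{k\ell}$. We prove that, for all $\Delta$,

$$\langle H+UV^\top,\Delta\rangle\le\|P^\perp\Delta Q^\perp\|_*+\frac{\theta}{\sqrt{k\ell}}\|\Delta\|_{1,2}. \tag{7}$$

Maximizing over $H$ then gives (4).

As in Schur's test, the Cauchy–Schwarz inequality yields

$$|z^\top H\zeta|\le\frac1{\sqrt{k\ell}}\sum_{(i,j)\in\Omega}\|z_i\|\,|\zeta_j|\le\|z\|\,\|\zeta\|,$$

so $\|H\|\le1$. Put $A=HV$ and $B=H^\top U$, and let $h_j^\top$ be the rows of $B$. Then $\|B\|\le1$. Counting the groups of $\Omega$ in a view or column gives

$$\|H_i\|\le\frac1{\sqrt k},\qquad \|A_i\|\le\frac{\ell\sqrt b}{\sqrt{k\ell}}=\rho\sqrt a,\qquad \|h_j\|\le\frac{k\sqrt a}{\sqrt{k\ell}}=\sqrt{\frac x\ell}=\frac{\sqrt b}\rho. \tag{8}$$

### A.2 CASE (a)

We write $H+UV^\top=W+Z$, where $W=P^\perp WQ^\perp$, $\|W\|\le1$, and $\|Z\|_{\infty,2}\le\theta/\sqrt{k\ell}$. Inequality (7) then follows by duality of norms.

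Define the $r\times r$ matrices

$$M=U^\top HV,\qquad G=\tau\big((1+\tau)M^\top-I\big),\qquad C=G(I+MG)^{-1}.$$

The inverse exists because $\|M\|\le1$ and $\|G\|\le\tau(2+\tau)<1$. Set

$$W=P^\perp(H-ACB^\top)Q^\perp,\qquad Z=H+UV^\top-W.$$

**The norm of $W$.** It suffices to consider vectors $\zeta$ with $V^\top\zeta=0$. Put $\phi=(I+MG)^{-1}B^\top\zeta$ and $z=H(\zeta-VG\phi)$. Then $U^\top z=B^\top\zeta-MG\phi=\phi$ and $P^\perp z=W\zeta$. Therefore

$$\|W\zeta\|^2+\|\phi\|^2=\|z\|^2\le\|\zeta\|^2+\|G\phi\|^2\le\|\zeta\|^2+\|\phi\|^2,$$

and $\|W\|\le1$.

**The groups of $Z$.** Using $P^\perp A=A-UM$ and $B^\top Q^\perp=B^\top-MV^\top$, we get

$$Z=U(V+B)^\top+(A-UM)\big(V^\top+C(B^\top-MV^\top)\big).$$

Fix a column $j$ and set

$$\phi=(I+MG)^{-1}(h_j-Mv_j),\qquad\psi=G\phi,\qquad p=v_j+\phi,\qquad q=v_j+\psi.$$

Then $h_j=Mq+\phi$, and hence $Z_{ij}=U_ip+A_iq$.

Let $e=\phi+\psi/\tau$. By the choice of $G$, we have $e=(1+\tau)M^\top\phi$. Expanding the squares and substituting $v_j=q-\psi$ gives

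$$\begin{aligned}(1+1/\tau)\|v_j\|^2-\|p\|^2-\|q\|^2/\tau&=-2\langle q,e\rangle+\tau\|e\|^2-(1+\tau)\|\phi\|^2,\\ (1+\tau)\|h_j\|^2&=2\langle q,e\rangle+(1+\tau)\|Mq\|^2+(1+\tau)\|\phi\|^2.\end{aligned}$$

The sum of the two right-hand sides is non-negative. With (8), this gives

$$\|p\|^2+\|q\|^2/\tau\le(1+1/\tau)\big(\|v_j\|^2+\tau\|h_j\|^2\big)\le b\,(1+1/\tau)(1+\tau/\rho^2).$$

By (8) and the Cauchy–Schwarz inequality,

$$\|Z_{ij}\|^2\le a\big(\|p\|+\rho\|q\|\big)^2\le ab\,(1+\tau\rho^2)(1+1/\tau)(1+\tau/\rho^2)=\frac{\theta^2}{k\ell}.\qquad\square$$

### A.3 CASE (b)

The assumption $45\rho\le x\le1/2$ implies

$$\rho\le1/90,\qquad\rho^2\le x/4050,\qquad a\le1/(2k).$$

Put $H_0=P^\perp H$. The trivial estimate for $\langle PH+UV^\top,\Delta\rangle$ already uses up the whole constant $\theta=x+x\rho$. We show that the slack in this estimate always pays for the remaining term $\langle H_0,\Delta\rangle-\|P^\perp\Delta Q^\perp\|_*$.

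Both sides of (7) are continuous in $\Delta$, so we may assume that $\sigma_j=\|\Delta_{\cdot j}\|_{1,2}$ is positive for every $j$.

**Step 1: the slack.** Define

$$\hat U_i=\frac{U_i}{\sqrt a},\qquad\hat v_j=\frac{v_j}{\sqrt b},\qquad g_j=\frac{\rho h_j}{\sqrt b},\qquad z_j=\frac1{\sigma_j}\sum_i\hat U_i^\top\Delta_{ij}.$$

All of these have norm at most one. Hence the numbers

$$s_j=\sigma_j\big(1-\langle g_j,z_j\rangle\big),\qquad s'_j=\sigma_j\big(1-\langle\hat v_j,z_j\rangle\big)$$

are non-negative and satisfy

$$\sigma_j\|g_j-z_j\|^2\le2s_j,\qquad\sigma_j\|\hat v_j-z_j\|^2\le2s'_j. \tag{9}$$

The groups of $\sqrt{k\ell}\,PH$ are $x\hat U_ig_j$, and those of $\sqrt{k\ell}\,UV^\top$ are $x\rho\,\hat U_i\hat v_j$. Thus

$$\sqrt{k\ell}\,\langle PH+UV^\top,\Delta\rangle=\theta\|\Delta\|_{1,2}-\sum_j(xs_j+x\rho s'_j).$$

It remains to prove

$$\sqrt{k\ell}\,\big(\langle H_0,\Delta\rangle-\|P^\perp\Delta Q^\perp\|_*\big)\le\sum_j(xs_j+x\rho s'_j). \tag{10}$$

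**Step 2: splitting $\Delta$.** Since $g_j=\sqrt{\ell/x}\,h_j$ and $\|B\|\le1$, all real numbers $c_j$ and all views $i$ satisfy

$$\Big\|\sum_jc_j\hat U_ig_j\Big\|^2\le\frac\ell x\sum_jc_j^2. \tag{11}$$

Let $w_{ij}=\max\{0,\langle\hat U_ig_j,\Delta_{ij}\rangle\}$, so that $w_{ij}\le\|\Delta_{ij}\|$. We cap these weights at $t_j=64\sigma_j/k$ and record the excess:

$$I_j=\{i:w_{ij}>t_j\},\qquad e_j=\sum_{i\in I_j}(w_{ij}-t_j),\qquad f_j=e_j^2/\sigma_j.$$

Note that $|I_j|\le k/64$ and $e_j\le\sigma_j$. Write $\Delta=\Delta'+\Delta''$ with $\Delta'_{ij}=\min\{w_{ij},t_j\}\,\hat U_ig_j$.

Let $D$ be the $n\times n$ diagonal matrix with entries $D_{jj}=\frac{2\sigma_j}{5\rho}\sqrt{\ell/k}$. By (11), for every $\zeta\in\mathbb R^n$,

$$\|\Delta'\zeta\|^2\le\frac\ell x\sum_jt_j\sigma_j\zeta_j^2=\frac{400\rho^2}x\|D\zeta\|^2\le\frac1{10}\|D\zeta\|^2. \tag{12}$$

To bound $\Delta''$, observe that

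$$\|\Delta_{ij}-w_{ij}\hat U_ig_j\|^2\le\|\Delta_{ij}\|^2-w_{ij}^2\le2\|\Delta_{ij}\|\big(\|\Delta_{ij}\|-w_{ij}\big)$$

and $\sum_i(\|\Delta_{ij}\|-w_{ij})\le s_j$. Two applications of the Cauchy–Schwarz inequality give

$$\|\Delta''_{\cdot j}\|_{1,2}^2\le\big(\sqrt{2\sigma_js_j}+e_j\big)^2\le\tfrac{11}2\,\sigma_j\big(s_j+\tfrac27f_j\big). \tag{13}$$

**Step 3: a smoothing contraction.** Define $J\in\mathbb R^{m\times n}$ by $J_{ij}=\sqrt{a/\ell}\,\hat U_ig_j$ for $i\in I_j$, and $J_{ij}=0$ otherwise. By (11), $\|J_i\zeta\|^2\le k^{-1}\sum_{j:\,i\in I_j}\zeta_j^2$. Hence $\|J_i\|\le1/\sqrt k$ and $\|J\|\le1/8$.

Put $\Sigma=H_0H_0^\top$ and $\Gamma=P+\Sigma$. Then $0\preceq\Gamma\preceq I$. From $(H_0)_i=H_i-U_iB^\top$ and (8), we get

$$\|(H_0)_i\|\le(1+2^{-1/2})/\sqrt k\le\sqrt{3/k}.$$

So every block of $\Gamma$ that belongs to a pair of views has norm at most $a+3/k\le4/k$. For $z\in\mathbb R^m$, this implies

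$$\|(\Gamma z)_i\|\le\frac4k\|z\|_{1,2},\qquad\|\Gamma z\|^2\le z^\top\Gamma z\le\frac4k\|z\|_{1,2}^2. \tag{14}$$

Now define the $(2n+r)\times m$ matrix

$$T=\begin{pmatrix}H_0^\top\\ \frac13B^\top H_0^\top\\ J^\top(I-\Gamma)\end{pmatrix}.$$

It satisfies $T=TP^\perp$. Since $BB^\top=H^\top H-H_0^\top H_0\preceq I-H_0^\top H_0$, we have

$$T^\top T\preceq\Sigma+(\Sigma-\Sigma^2)+(P^\perp-\Sigma)^2=P^\perp,$$

and so $\|T\|\le1$. Moreover, $\|H_0^\top z\|\le\sqrt{3/k}\,\|z\|_{1,2}$ and

$$\|J^\top(I-\Gamma)z\|\le\|J^\top z\|+\tfrac18\|\Gamma z\|\le\frac5{4\sqrt k}\|z\|_{1,2}.$$

Therefore

$$\|Tz\|^2\le\Big(3+\frac13+\frac{25}{16}\Big)\frac{\|z\|_{1,2}^2}k\le\frac5k\|z\|_{1,2}^2. \tag{15}$$

**Step 4: the gap between nuclear norm and trace.** Let $Y=T\Delta$, with blocks $Y^{(1)},Y^{(2)},Y^{(3)}$ that correspond to those of $T$. Write $|Y|=(Y^\top Y)^{1/2}$, and let $O=Y|Y|^+$ be the polar factor, where $+$ denotes the pseudoinverse. Put

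$$\delta=\|Y\|_*-\operatorname{tr}Y^{(1)}.$$

We have $\operatorname{tr}Y^{(1)}=\langle H_0,\Delta\rangle$ and

$$\|P^\perp\Delta Q^\perp\|_*\ge\|YQ^\perp\|_*\ge\langle O,YQ^\perp\rangle=\|Y\|_*-\operatorname{tr}(V^\top|Y|V).$$

Consequently,

$$\langle H_0,\Delta\rangle-\|P^\perp\Delta Q^\perp\|_*\le\operatorname{tr}(V^\top|Y|V)-\delta. \tag{16}$$

The second and third blocks of $T$ each provide a lower bound on $\delta$.

For the first bound, let $\Upsilon=|Y|^{1/2}$, and let $\Xi$ be the first block of $O\Upsilon$. The second block of $O\Upsilon$ is then $\frac13B^\top\Xi$, so

$$\|\Xi\|_F^2+\tfrac19\|B^\top\Xi\|_F^2\le\|\Upsilon\|_F^2=\|Y\|_*.$$

Since $\operatorname{tr}Y^{(1)}=\langle\Xi,\Upsilon\rangle$, it follows that $2\delta\ge\|\Upsilon-\Xi\|_F^2+\frac19\|B^\top\Xi\|_F^2$. Hence

$$\operatorname{tr}(B^\top|Y|B)=\|B^\top\Upsilon\|_F^2\le\big(\|\Upsilon-\Xi\|_F+\|B^\top\Xi\|_F\big)^2\le20\,\delta. \tag{17}$$

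For the second bound, let $p_j$ and $q_j$ be the $j$-th diagonal entries of $\sqrt{k\ell}\,Y^{(1)}$ and $\sqrt{k\ell}\,Y^{(3)}$. Test $Y$ against a matrix whose $j$-th column is a unit vector supported on these two positions. Such a matrix has orthonormal columns, so

$$\sqrt{k\ell}\,\delta\ge\sum_j\Big(\sqrt{p_j^2+q_j^2}-p_j\Big).$$

The groups of $\sqrt{k\ell}\,H_0$ have norm at most $1+x$, so $p_j\le\frac32\sigma_j$. By (14),

$$q_j=\sqrt x\sum_{i\in I_j}\big(w_{ij}-\langle\hat U_ig_j,(\Gamma\Delta)_{ij}\rangle\big)\ge\sqrt x\,e_j.$$

The function $\sqrt{p^2+q^2}-p$ is non-increasing in $p$ and non-decreasing in $q\ge0$. Using $xe_j^2\le\sigma_j^2/2$, we conclude that

$$\sqrt{k\ell}\,\delta\ge\sum_j\frac{xe_j^2}{\sqrt{\frac94\sigma_j^2+xe_j^2}+\frac32\sigma_j}\ge\frac{5x}{16}\sum_jf_j. \tag{18}$$

**Step 5: an upper bound on $|Y|$.** Put $R=\frac{10}9(T\Delta'')^\top T\Delta''$. By (12) and $\|T\|\le1$,

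$$Y^\top Y\preceq10\,(T\Delta')^\top T\Delta'+R\preceq D^2+R.$$

The square root is operator monotone, that is, $0\preceq M_1\preceq M_2$ implies $M_1^{1/2}\preceq M_2^{1/2}$ [Bhatia, 1997, Chapter V]. Hence $F=(D^2+R)^{1/2}-D$ satisfies

$$F\succeq0,\qquad|Y|\preceq D+F. \tag{19}$$

Multiplying $R=DF+FD+F^2$ by $D^{-1}$ and taking traces gives $2\operatorname{tr}F\le\operatorname{tr}(D^{-1}R)$. With (15) and (13), we obtain

$$\sqrt{k\ell}\,\operatorname{tr}F\le\frac59\sqrt{k\ell}\sum_j\frac{\|T\Delta''_{\cdot j}\|^2}{D_{jj}}\le\frac59\cdot\frac{25}2\cdot\frac{11}2\,\rho\sum_j\big(s_j+\tfrac27f_j\big). \tag{20}$$

The numerical factor in (20) is less than $38.2$.

**Step 6: adding up.** Let $\Psi=V-\rho B$. Its rows are $\sqrt b\,(\hat v_j-g_j)^\top$, and $\|\Psi\|\le91/90$. From $V=\Psi+\rho B$, (17), and $420\rho^2\le1/16$, we get

$$\operatorname{tr}(V^\top|Y|V)\le\tfrac{21}{20}\operatorname{tr}(\Psi^\top|Y|\Psi)+21\rho^2\operatorname{tr}(B^\top|Y|B)\le\tfrac{21}{20}\operatorname{tr}(\Psi^\top|Y|\Psi)+\frac\delta{16}.$$

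We bound the first term by means of (19). For the contribution of $D$, the inequalities (9) give

$$\sigma_j\|\hat v_j-g_j\|^2\le\tfrac76\sigma_j\|\hat v_j-z_j\|^2+7\sigma_j\|g_j-z_j\|^2\le\tfrac73s'_j+14s_j.$$

Using $x\le1/2$, it follows that

$$\tfrac{21}{20}\sqrt{k\ell}\,\operatorname{tr}(\Psi^\top D\Psi)=\tfrac{21}{50}\,x\rho\sum_j\sigma_j\|\hat v_j-g_j\|^2\le\sum_j(x\rho s'_j+3\rho s_j).$$

For the contribution of $F$, we use (20) and $\frac{21}{20}\left(\frac{91}{90}\right)^2\cdot38.2<42$:

$$\tfrac{21}{20}\sqrt{k\ell}\,\operatorname{tr}(\Psi^\top F\Psi)\le\tfrac{21}{20}\|\Psi\|^2\sqrt{k\ell}\,\operatorname{tr}F\le\sum_j(42\rho s_j+12\rho f_j).$$

Together with (16) and (18), these estimates bound the left side of (10) by

$$\sum_j\Big(x\rho s'_j+45\rho s_j+\big(12\rho-\tfrac{75}{256}x\big)f_j\Big).$$

Since $45\rho\le x$, the coefficient of $s_j$ is at most $x$, and the coefficient of $f_j$ is negative. This proves (10), and with it (7) and Lemma 2. □
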